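# Outrunning the Invisible Hand: Predicting Price Adjustment for the Assignment Problem in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The invisible hand algorithm of Kosowsky and Yuille solves the assignment problem by letting prices follow excess demand, and Sinkhorn's algorithm is its discrete counterpart. Both may run for a time exponential in the length of the data. We prove that their trajectories can nevertheless be computed in polynomial time. For rational data at any positive temperature, the prices at time t, or after k Sinkhorn iterations, can be found to b bits in time polynomial in b and in the binary lengths of the benefits, the initial prices, the temperature, and t or k. The reason is a quantization law: the Gini index of demand never increases, and it can linger only near integers. We also show that at zero temperature the invisible hand for N persons travels along at most N(N−1)/2 straight segments, and that this bound is attained. In contrast, if persons and objects carry integer masses written in binary, as in optimal transport, then approximating the prices after k Sinkhorn iterations is #P-hard.*

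**Keywords**—Assignment problem, Sinkhorn's algorithm, Price adjustment, Analog computation, Optimal transport, Computational complexity.

## 1. INTRODUCTION

In the assignment problem, $N\ge2$ persons are to be matched with $N$ objects. Person $i$ derives benefit $A_{ia}$ from object $a$, and we seek the matching of largest total benefit. Kosowsky and Yuille (1994) used statistical physics to turn this problem into a market. At prices $P$ and temperature $T$, the share of person $i$ in object $a$ and the total demand for that object are

$$S_{ia}(P)=\frac{e^{(A_{ia}-P_a)/T}}{\sum_b e^{(A_{ib}-P_b)/T}},\qquad d_a(P)=\sum_i S_{ia}(P).\tag{1}$$

Their *invisible hand algorithm* is the dynamical system

$$\frac{dP_a}{dt}=d_a(P)-1.\tag{2}$$

They also proposed alternately normalizing the columns and rows of $S$, following Sinkhorn (1964). In terms of prices, one such iteration is

$$P^{k+1}_a=P^k_a+T\log d_a(P^k).\tag{3}$$

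Both processes make $S$ converge to a doubly stochastic matrix. This limit rounds to the optimal assignment when that assignment is unique and $T$ is small. Since Cuturi (2013), iteration (3) has become a standard tool of computational optimal transport.

Kosowsky and Yuille bounded the analog time taken by (2). They cautioned that this says nothing about the cost of following it on a digital computer, and found that their simulations needed a number of steps proportional to $1/T$. Modern iteration bounds for (3) also grow polynomially with $\max|A_{ia}|/T$ (Altschuler, Weed, & Rigollet, 2017). This quantity can be exponential in the length of the data. The dependence is real, because prices move at bounded speed and may have a long way to go.

The equilibrium can be computed quickly by other methods. We ask whether the *process* can be: can a digital computer say, in polynomial time, where the market will be at an exponentially late time? For several classical algorithms, such questions are much harder than the problems the algorithms solve. Predicting the simplex method with Dantzig's rule is PSPACE-complete (Fearnley & Savani, 2015), and predicting the successive shortest path algorithm is NP-hard (Disser & Skutella, 2018).

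We prove that both (2) and (3) can be predicted in polynomial time, at every positive temperature and to any number of bits. To our knowledge, no earlier method computes these trajectories in time polynomial in the logarithms of both the horizon and $\max|A_{ia}|/T$. The closest work is that of Wang (2026), who showed that the zero temperature limit of Sinkhorn's algorithm is a polygonal path with finitely many segments.

In Section 2, we establish the quantization law and use it to construct the prediction algorithm. In Section 3, we compare with earlier work and find the exact worst-case number of segments at zero temperature. In Section 4, we show that predicting Sinkhorn's algorithm becomes #P-hard when the persons and objects have general masses.

## 2. CONSTRUCTION AND PROOF OF THE PREDICTION ALGORITHM

The first subsection puts the two dynamics into a common form. In the second, we prove the quantization law and deduce that the non-negligible shares change appreciably only polynomially many times. In the third, we show that between such changes the trajectory is smooth enough to be crossed in long jumps. The last subsection assembles the algorithm.

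We write $|\cdot|$ for the maximum norm of a vector and $\langle x\rangle$ for the distance from $x$ to the nearest integer.

### 2.1. Two Adjustment Rules

Dividing $A$, $P$ and $t$ by $T$, we may take $T=1$ throughout this section. We study the iteration of

$$F(P)=P+\varphi(d(P)),\tag{4}$$

where $\varphi$ acts on each coordinate and is one of the following.

- *Sinkhorn's rule:* $\varphi(d)=\log d$. For this rule we set $h=1$.
- *Euler's rule:* $\varphi(d)=h(d-1)$, where $0<h\le 1/(2N)$.

Euler's rule with an exponentially small $h$ will reproduce (2). The Jacobian of $d$ is $-H$, where

$$H=\operatorname{diag}(d)-S^{\mathsf T}S\tag{5}$$

is the Laplacian of the graph on the objects with weights $w_{ab}=\sum_iS_{ia}S_{ib}$.

**LEMMA 1.** *For both rules, $|F(P)-F(P')|\le|P-P'|$. Also $|\log S_{ia}(P)-\log S_{ia}(P')|\le2|P-P'|$. After a step of Sinkhorn's rule, every demand lies in $[1/N,N]$.*

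*Proof.* See Appendix 1. ■

Thus errors committed at different steps at worst add up.

### 2.2. Quantization of the Gini Index

Let $y_n$ be the sum of the $n$ largest demands. The points $(n,y_n)$, $0\le n\le N$, span a concave polygon, the *Lorenz curve*. We measure the inequality of demand by the unnormalized *Gini index*

$$G=\sum_{a<b}|d_a-d_b|=2\sum_{n=1}^{N-1}(y_n-n),\qquad 0\le G\le N(N-1).\tag{6}$$

Suppose that demand has almost stopped changing. Then nobody is substantially split between two objects whose prices move at different speeds. Each corner of the Lorenz curve therefore counts a whole number of persons and is nearly a lattice point. Since $G$ is twice the area between the curve and the diagonal, it is nearly an integer. The following theorem makes this quantitative, with no dependence on the benefits or the temperature.

**THEOREM 2.** *Let a superscript $+$ denote values after one step of either rule. Then*

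$$G-G^+\ \ge\ \frac12\sum_{i,a}|S^+_{ia}-S_{ia}|\tag{7}$$

*and*

$$G-G^+\ \ge\ \frac{2h}{N^5}\,\langle G\rangle^2.\tag{8}$$

*Proof.* See Appendix 1. ■

Inequality (7) is a variant of one of Brossard and Leuridan (2018). It does not suffice for prediction, because exponentially small shares decide when the market next changes course. We must control the logarithms of the shares, and (8) allows us to do so.

**THEOREM 3.** *Let $P^0,P^1,\dots$ be an orbit of either rule, and let $L\ge1$ be an integer. For any pair $(i,a)$, put $\lambda_j=\max\{\log S_{ia}(P^j),-L\}$. Then*

$$\sum_{j=0}^{\infty}|\lambda_{j+1}-\lambda_j|\ \le\ 14N^2L\,(L+N^7).\tag{9}$$

*Proof.* See Appendix 1. ■

This bound covers the entire infinite orbit and is independent of $A$, $T$, $P^0$ and $h$.

### 2.3. Smoothness in a Pruned Market

A *pruned market* keeps some of the pairs $(i,a)$ and gives the others benefit $-\infty$. Every person must keep a pair, and for Sinkhorn's rule so must every object. We write $\hat d$ and $\hat F$ for its demand and its update. The proof of Lemma 1 applies unchanged.

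The kept pairs form a bipartite graph. Let $\bar d_a$ be the number of persons divided by the number of objects in the component of $a$, and call $v_a=\varphi(\bar d_a)$ the *drift*. For a person $i$, let $v_i$ be the drift of her component. Given starting prices $P$, define the deviations $u_s$ by

$$\hat F^{\,s}(P)=P+sv+u_s.\tag{10}$$

Write $\Delta u_s=u_{s+1}-u_s$. While the deviation stays small, it behaves like a solution of the heat equation and becomes smoother with time.

**LEMMA 4.** *Let $0<\eta\le1/(1000N^4)$, and suppose that $|u_s|\le\eta$ for $0\le s\le n$. Then, for all $s,m\ge1$ with $s+m\le n$,*

$$|\Delta^mu_s|\le4N\eta\;m!\,(32/s)^m.\tag{11}$$

*Proof.* See Appendix 2. ■

No lower bound on the kept shares or on the spectral gap of $H$ is needed. The lemma says that the orbit is very close to a polynomial on any window that is short compared with its age. The next lemma computes this polynomial.

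**LEMMA 5.** *Let $A$, $P$ and $h$ be rational. Let $p\ge\max(N,1000)$ be an integer and $\eta=p^{-7}$. Suppose that the integer $\tau$ satisfies $4p^3\le\tau\le s/64$, and that $|u_j|\le\eta$ for $0\le j\le s+\tau$. Suppose also that $u_s$ is known to within $e_0$, where*

$$e_1:=4p^2e_0+80p^4\tau2^{-p}\le\eta.$$

*Then $u_{s+\tau}$ can be computed to within $e_1$, in time polynomial in $p$, $\log\tau$ and the length of the data.*

*Proof.* See Appendix 2. ■

### 2.4. The Algorithm

We wish to compute $F^k(P^0)$ to within $\varepsilon<1$. With $\Lambda_0$ a sufficiently large absolute integer constant, set

$$\Lambda=N+\lceil\log_2(k/\varepsilon)\rceil+\Lambda_0,\qquad L=10\Lambda,\qquad p=\Lambda^3,\qquad\eta=p^{-7}.$$

For Sinkhorn's rule, we first take one step directly, to within $2^{-3\Lambda}$. We then repeat the following *stage*, starting from the current prices $P$, until all $k$ steps have been taken.

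1. Compute rationals $\ell_{ia}$ within $0.1$ of $\log S_{ia}(P)$. Prune the market, keeping the pairs with $\ell_{ia}\ge-L$.
2. Compute the drifts to within $1/(20k)$. Using these values, find the least positive integer $J$ such that $\ell_{ia}+J(v_i-v_a)\ge2-L$ for some discarded pair, with $J=\infty$ if there is none. Let $s_{\max}$ be the smaller of $J$ and the number of steps remaining. Set $s=0$ and $u_0=0$.
3. Let $\tau=\min(\lfloor s/(512N)\rfloor,\ s_{\max}-s)$. If $\tau\ge4p^3$, jump from $u_s$ to $u_{s+\tau}$ by Lemma 5. Otherwise take a single step of $\hat F$, with rounding error at most $2^{-p}$. Update $s$.
4. Repeat step 3 until $s=s_{\max}$ or the computed $|u_s|$ exceeds $\eta/4$. Then replace $P$ by $P+sv+u_s$, evaluated with further error at most $2^{-4\Lambda}$.

Each stage takes polynomial time, and each stage except the last uses up an inverse polynomial amount of the budget (9). This gives our main result.

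**THEOREM 6.** *There is a deterministic polynomial time algorithm for the following problem. The input consists of a rational $N\times N$ benefit matrix, rational initial prices, rationals $T>0$ and $\varepsilon>0$, and either a rational time $t>0$ or a positive integer $k$, all written in binary. The output is a vector within $\varepsilon$ of the solution $P(t)$ of (2), or of the iterate $P^k$ of (3), respectively.*

*Proof.* See Appendix 2. ■

By Lemma 1, the output also determines every entry of $S$ to within a factor $e^{2\varepsilon/T}$. The degree of the polynomial given by our proof is large, and we do not claim that the algorithm is practical as it stands.

## 3. COMPARISON TO OTHER WORK ON SINKHORN'S ALGORITHM

### 3.1. Wang's Cold Sinkhorn Dynamics

Wang (2026) proved that Sinkhorn's iterates, with time rescaled by $T$, converge as $T\to0$ to a polygonal path that reaches optimal prices after finitely many segments. He observed the same behavior numerically for the gradient flow (2) and left its explanation open. For the assignment problem, the Lorenz curve gives the exact worst case for both dynamics.

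Call $a$ a *favorite* of $i$ if it maximizes $A_{ia}-P_a$. Prices are in *equilibrium* if some assignment gives everyone a favorite. Such an assignment is optimal.

**THEOREM 7.** *Fix real benefits and initial prices, and let $T\to0$.*

1. *The solution of (2) converges, uniformly on bounded time intervals, to a path that comes to rest at an equilibrium after at most $N(N-1)/2$ segments of constant velocity.*
2. *If every object is initially somebody's favorite, then $P^{\lfloor t/T\rfloor}$ converges in the same sense to such a path with at most $(N-1)(N-2)/2$ segments.*

*For every $N$, both bounds are attained.*

*Proof.* See Appendix 3. ■

The first Sinkhorn iteration establishes the hypothesis of part 2 in the limit $T\to0$.

The demand along a single segment is a lexicographically optimal base in the sense of Fujishige (1980). Aas (2014) and Hayashi, Hirai, and Sakabe (2023) found the same structure in the limit of Sinkhorn's algorithm on a fixed nonscalable matrix, and the latter authors described it by a convex polygon. Theorem 7 concerns the whole sequence of these polygons. It does not by itself give Theorem 6, since a price error of order $T$ already changes the shares by constant factors.

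### 3.2. Algorithms for the Equilibrium

Linial, Samorodnitsky, and Wigderson (2000) gave a strongly polynomial algorithm for approximate matrix scaling. Cohen, Mądry, Tsipras, and Vladu (2017) and Allen-Zhu, Li, Oliveira, and Wigderson (2017) gave fast second order methods. These algorithms approach the equilibrium along their own paths and do not recover the iterates of (3).

The second order methods use the fact that $H$ changes by only a bounded factor within a box of prices. Lemma 4 rests on a form of the same fact. An orbit may cross exponentially many such boxes, however. Theorem 3 shows that only polynomially many remain once negligible pairs and the drift are removed.

### 3.3. Averaging Processes and Stiff Integrators

Brossard and Leuridan (2018) studied the marginals of Sinkhorn's algorithm through products of stochastic matrices. They also used the sum of pairwise differences to bound the variation of products of doubly stochastic matrices. Our proof of (7) follows this idea. The new ingredient is the arithmetic inequality (8).

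The jump in Lemma 5 is an exponential collocation method (see Hochbruck & Ostermann, 2010). High degree polynomials on geometrically growing time intervals are familiar from parabolic equations (Schötzau & Schwab, 2000), and Lemma 4 is a discrete version of the classical analyticity of their solutions in time. What we need beyond these ideas is that all constants be polynomial in $N$ and independent of the benefits.

## 4. BOUNDS ON WHAT CAN BE PREDICTED

In optimal transport, person $i$ has mass $\mu_i$ and object $a$ has supply $\nu_a$. We take these to be positive integers with a common total $M$, and allow the numbers of persons and objects to differ. Sinkhorn's algorithm becomes

$$P_a^{k+1}=P^k_a+T\log\frac{d_a(P^k)}{\nu_a},\qquad d_a=\sum_i\mu_iS_{ia}.\tag{12}$$

Split each person and each object into unit copies, and give each copy of $a$ the price $P_a+T\log\nu_a$. This turns (12) into (3) with $N=M$. Theorem 6 therefore predicts (12) in polynomial time when the masses and supplies are written in unary.

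For binary masses and supplies, the market can count the solutions of a Boolean formula.

**THEOREM 8.** *Given integer benefits, masses, supplies and $k$, all in binary, it is #P-hard to compute the iterate $P^k$ of (12) to within $1$, even for $T=1$ and $P^0=0$. Moreover, there are markets with $O(n)$ persons and objects for which the zero temperature path of (12) has at least $2^n$ segments.*

*Proof.* See Appendix 4. ■

In the construction, two heavy objects serve as a slow clock. Lighter objects fold the clock reading repeatedly, so that their prices run through all truth assignments, and a final price accumulates the time spent on satisfying ones. The folding is in the spirit of the examples of Zadeh (1973) and Disser and Skutella (2018).

## 5. CONCLUSION

A digital computer can follow the invisible hand, and Sinkhorn's algorithm for the assignment problem, over exponentially long times at polynomial cost. This holds at exponentially low temperatures and to exponentially fine accuracy.

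The explanation is that persons come in whole units. Although the statistical physics formulation lets each person divide her demand, the market can slow down only near configurations whose Lorenz curve is a lattice polygon. These polygons are nested, so there is room for only quadratically many of them. With masses written in binary the lattice becomes exponentially fine, and predicting Sinkhorn's algorithm becomes #P-hard.

## APPENDIX 1

*Proof of Lemma 1.* The Jacobian of $F$ is $I-\operatorname{diag}(\varphi'(d))H$. Its rows sum to one, and its entries are nonnegative because $\varphi'(d_a)d_a\le1$. This proves the first claim. The second is immediate from (1).

After a Sinkhorn step, $S^+_{ia}=S_{ia}/(d_aZ_i)$ with $Z_i=\sum_bS_{ib}/d_b\le N$. Summing over $i$ gives $d_a^+\ge1/N$. No demand ever exceeds $N$. ■

*Proof of Theorem 2.* Put $g_a=e^{-\varphi(d_a)}$ and $Z_i=\sum_bS_{ib}g_b$. Then

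$$S^+_{ia}-S_{ia}=\sum_bS_{ia}S_{ib}\,\frac{g_a-g_b}{Z_i}.\tag{A.1}$$

Hence $d^+=Wd$, where $W$ is the symmetric matrix with unit row sums and off-diagonal entries

$$W_{ab}=\sum_i\frac{S_{ia}S_{ib}}{Z_i}\cdot\frac{g_a-g_b}{d_b-d_a}\ \ge0.$$

When $d_a=d_b$, the last quotient is defined by continuity. For a set $U$ of objects, put $\sigma_i=\sum_{a\in U}S_{ia}$ and $C(U)=\sum_{a\in U,\,b\notin U}W_{ab}$. We claim that $W$ is positive semidefinite, hence doubly stochastic, and that

$$C(U)\ge\frac hN\sum_i\sigma_i(1-\sigma_i).\tag{A.2}$$

For Euler's rule, the numbers $g_a$ lie within a factor $e^{hN}\le2$ of one another. So $hw_{ab}/2\le W_{ab}\le2hw_{ab}$ for $a\ne b$. This gives (A.2), and also $I-W\preceq2hH\preceq2hN\,I\preceq I$.

For Sinkhorn's rule, $W=K^{\mathsf T}\operatorname{diag}(Z)^{-1}K$ with $K_{ia}=S_{ia}/d_a\ge S_{ia}/N$, so $W$ is positive semidefinite. Person $i$ contributes $xx'/(x+x')$ to $C(U)$, where $x$ and $x'$ are the sums of $K_{ia}$ over $U$ and its complement. This expression increases with $x\ge\sigma_i/N$ and with $x'\ge(1-\sigma_i)/N$, which gives (A.2).

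Number the objects so that $d_1\ge\dots\ge d_N$. Let $U_n=\{1,\dots,n\}$ and $\gamma_n=d_n-d_{n+1}$. For any set $U$ of $n$ objects,

$$y_n-\mathbf 1_U^{\mathsf T}Wd=\sum_{m=1}^{N-1}\gamma_m\left(\min(m,n)-\mathbf 1_U^{\mathsf T}W\mathbf 1_{U_m}\right).$$

Every term is nonnegative because $W$ is doubly stochastic. For the term $m=n$, semidefiniteness gives

$$\mathbf 1_U^{\mathsf T}W\mathbf 1_{U_n}\le\tfrac12\left(\mathbf 1_U^{\mathsf T}W\mathbf 1_U+\mathbf 1_{U_n}^{\mathsf T}W\mathbf 1_{U_n}\right)\le n-\tfrac12C(U_n).$$

Thus $y_n-y_n^+\ge\gamma_nC(U_n)/2$, and

$$G-G^+\ge\sum_n\gamma_nC(U_n)=\sum_{a<b}W_{ab}|d_a-d_b|.\tag{A.3}$$

Together with (A.1), this proves (7).

For $U=U_n$ we have $\sum_i\sigma_i=y_n$. Since $\sigma(1-\sigma)\ge\langle\sigma\rangle/2$ on $[0,1]$, (A.2) gives $C(U_n)\ge h\langle y_n\rangle/(2N)$. Therefore

$$G-G^+\ge\frac h{2N}\,Q,\qquad Q=\sum_{n=1}^{N-1}\gamma_n\langle y_n\rangle.$$

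It remains to bound $\langle G\rangle$ in terms of $Q$. Call $n$ an *anchor* if $n\in\{0,N\}$ or $N\langle y_n\rangle\le N^2\gamma_n/4$. Since $\gamma_n=2y_n-y_{n-1}-y_{n+1}$, summation by parts between consecutive anchors $a<b$ gives

$$y_a+2\sum_{a<n<b}y_n+y_b=(b-a)(y_a+y_b)+\sum_{a<n<b}(n-a)(b-n)\gamma_n.$$

Add these identities. The left sides total $G+N^2$. On the right, each anchor value $y_n$ has an integer coefficient at most $N$, and each non-anchor $\gamma_n$ has a coefficient at most $N^2/4$. The values $y_0$ and $y_N$ are integers. Hence

$$\langle G\rangle\le\sum_{n=1}^{N-1}\min\left(N\langle y_n\rangle,\frac{N^2\gamma_n}4\right)\le\frac{N^{3/2}}2\sum_n\sqrt{\gamma_n\langle y_n\rangle}\le\frac{N^2}2\sqrt Q.$$

This proves (8). ■

*Proof of Theorem 3.* Write $S^j$, $d^j$, $G^j$ for the values at step $j$, and let

$$\alpha_j=\log S^{j+1}_{ia}-\log S^j_{ia}=-\varphi(d^j_a)-\log\sum_bS^j_{ib}e^{-\varphi(d^j_b)}.$$

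We compare two times $j,j'\ge1$, and put $D=|G^j-G^{j'}|$. By (7), the entries of $S^j$ and $S^{j'}$ differ by at most $2D$ in total. Since total demand is constant, $|d^j-d^{j'}|\le D$.

On the range of the demands, $\varphi$ has Lipschitz constant at most $hN$. The ratio of the largest to the smallest $e^{-\varphi(d_b)}$ is at most $1+hN^2$. For Sinkhorn's rule, these two facts use Lemma 1. Changing first $d$ and then $S$ in the formula for $\alpha_j$, we obtain

$$|\alpha_j-\alpha_{j'}|\le2hND+hN^2D\le2hN^2D.\tag{A.4}$$

Let $R=2L+2$, and partition $[0,N(N-1)]$ into intervals, called *zones*. A *central* zone consists of the points within $2^{-R}$ of an integer. An *outer* zone consists of the points at distance between $\delta$ and $2\delta$ on one side of an integer, where $\delta\in\{2^{-2},\dots,2^{-R}\}$. Common endpoints are assigned to either side. There are at most $7N^2L$ zones.

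Because $G^j$ is monotone, the first step and the steps that change zone number at most $7N^2L$. Each contributes at most $L$ to (9). The remaining steps form at most one consecutive run in each zone.

In a central zone, (7) shows that $S_{ia}$ has total variation at most $2^{2-R}$. The function $\max(\log x,-L)$ has Lipschitz constant $e^L$, so the run contributes at most $1$.

In an outer zone, (8) shows that the run has at most $N^5/(2h\delta)$ steps. If its increments $\alpha_j$ are all positive or all negative, then $\lambda_j$ is monotone and the run contributes at most $L$. Otherwise (A.4) gives $|\alpha_j|\le2hN^2\delta$ throughout, and the run contributes at most $N^7$.

Adding these contributions gives (9). ■

## APPENDIX 2

*Proof of Lemma 4.* We write the recursion for $u_s$ as a perturbed linear equation, and then estimate all of its differences in a single norm.

*The equation.* Let $S$, $H$ and $w_{ab}$ refer to the pruned market at $P$, and let $\mathbf e_a$ be the unit vectors. The computation in (A.1) gives

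$$\hat d(P+u)-\hat d(P)+Hu=\sum_{a<b}(\mathbf e_a-\mathbf e_b)\sum_iS_{ia}S_{ib}\,\kappa_{iab}(u),\tag{A.5}$$

where

$$\kappa_{iab}(u)=\frac{e^{-u_a}-e^{-u_b}}{\sum_cS_{ic}e^{-u_c}}+u_a-u_b.$$

If $w_{ab}>0$, let $\psi^{ab}$ be the solution of $H\psi=\mathbf e_a-\mathbf e_b$ that vanishes at $b$ and outside the component of $b$. The maximum principle gives $0\le\psi^{ab}_c\le\psi^{ab}_a$. The equation at $a$ then gives $w_{ab}\psi^{ab}_a\le1$. So the right side of (A.5) equals $Hq(u)$, where

$$q(u)=\sum_{a<b,\ w_{ab}>0}\psi^{ab}\sum_iS_{ia}S_{ib}\,\kappa_{iab}(u).$$

Each coordinate of $q$ is a combination of the functions $\kappa_{iab}$ with nonnegative coefficients that total at most $N^2/2$.

The power series of $\kappa_{iab}$ starts in degree two. In each degree, the sum of the absolute values of its coefficients is bounded by the corresponding coefficient of

$$\frac{2(e^x-1)}{2-e^x}-2x.$$

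For $0\le x\le1/10$, this function is at most $4x^2$ and its derivative is at most $8x$. Consequently, for such $x$:

(a) if elements $u_a$ of a commutative Banach algebra have norm at most $x$, then each coordinate of $q(u)$ has norm at most $2N^2x^2$;

(b) on the cube $|u|\le x$, the map $q$ has Lipschitz constant at most $4N^2x$.

The drift is constant on components and so does not affect $\hat d$. Hence $\Delta u_s=\varphi(\hat d(P+u_s))-\varphi(\bar d)$. By (A.5), this is equivalent to

$$\Delta u_s+Bu_s=c+Bq(u_s)+r(\Delta u_s),\tag{A.6}$$

where

$$B=\operatorname{diag}(\varphi'(\bar d))H,\qquad c=\operatorname{diag}(\varphi'(\bar d))\,(\hat d(P)-\bar d).$$

The function $r$ acts on each coordinate. It is $r(x)=1+x-e^x$ for Sinkhorn's rule and $r=0$ for Euler's rule.

The matrix $B$ is symmetric, and $0\preceq B\preceq\operatorname{diag}(\varphi'(\bar d)\hat d(P))$. The last matrix has entries at most $1/2$ for Euler's rule and at most $e^{|u_1|}$ for Sinkhorn's rule. So the eigenvalues of $B$ lie in $[0,3/2]$.

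*The norm.* For a finite real sequence $f_0,f_1,\dots$, define

$$M_m(f)=\max_s s^m|\Delta^mf_s|,\qquad R_m(f)=\max_s s^m|\Delta^{m-1}f_s|.$$

The maxima run over the indices where the differences are defined. An empty maximum is zero, and $0^0=1$. For $0\le\theta\le1/32$, let

$$\|f\|=\sum_{m\ge0}\frac{\theta^m}{m!}M_m(f),\qquad[f]=\sum_{m\ge1}\frac{\theta^m}{m!}R_m(f).$$

The Leibniz rule

$$\Delta^m(fg)_s=\sum_l\binom ml(\Delta^lf)_s\,(\Delta^{m-l}g)_{s+l}$$

gives $\|fg\|\le\|f\|\,\|g\|$ and $[fg]\le\|f\|\,[g]$. The definitions give $\|\Delta f\|\le2\|f\|$ and $[\Delta f]\le\|f\|$. For vector sequences, we take the largest value over the coordinates.

Now let $u=(u_0,\dots,u_n)$. If $\|u\|=x\le1/10$, then (a) and the power series of $r$ yield

$$\|q(u)\|\le2N^2x^2,\qquad[r(\Delta u)]\le2x^2,\qquad\|r(\Delta u)\|\le1.\tag{A.7}$$

*A scalar estimate.* Suppose that real sequences $z,f,g$ satisfy $\Delta z+\beta z=c_0+\beta f+g$, where $c_0$ is constant and $0\le\beta\le3/2$. We claim that, for $m\ge1$,

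$$M_m(z)\le16m\,M_{m-1}(z)+12M_m(f)+16R_m(g).\tag{A.8}$$

For $s<2m$, we have directly $s^m|\Delta^mz_s|\le4m\,M_{m-1}(z)$.

For $s\ge2m$, put $l=\lfloor s/(2m)\rfloor\ge s/(4m)$. Let $X$, $Y$, $Z$ be the maxima of $|\Delta^mf|$, $|\Delta^{m-1}g|$, $|\Delta^{m-1}z|$ over the indices in $[s-l,s]$. The sequence $\omega=\Delta^mz-\Delta^{m-1}g$ satisfies

$$\Delta\omega+\beta\omega=\beta(\Delta^mf-\Delta^{m-1}g).$$

Every partial sum of $\sum_j\beta|1-\beta|^j$ is at most $3$. Thus, for $0\le j\le l$,

$$|\omega_{s-l+j}-(1-\beta)^j\omega_{s-l}|\le3(X+Y).\tag{A.9}$$

By telescoping, $|\sum_{j<l}\omega_{s-l+j}|\le2Z+lY$. Furthermore,

$$l\,|1-\beta|^l\le\sum_{j<l}(1-\beta)^j.$$

This is clear for $\beta\le1$. For $\beta>1$, the left side is at most $1/2$ and the right side is at least $1/2$. Summing (A.9) over $j<l$ therefore gives

$$|(1-\beta)^l\omega_{s-l}|\le2Z/l+Y+3(X+Y).$$

Using (A.9) once more with $j=l$, we find $|\Delta^mz_s|\le2Z/l+6X+8Y$. Since $s^m\le2(s-l)^m$, (A.8) follows.

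Multiply (A.8) by $\theta^m/m!$ and sum over $m$. As $16\theta\le1/2$, we obtain

$$\|z\|\le2M_0(z)+24\|f\|+32[g].$$

*Conclusion.* Apply this to each coordinate of (A.6) in an orthonormal eigenbasis of $B$. Passing to this basis and back costs a factor of at most $N$. By (A.7), $x=\|u\|$ satisfies

$$x\le2N\eta+64N^3x^2\qquad\text{whenever }x\le1/10.$$

Our assumption on $\eta$ shows that $x=4N\eta$ is impossible. Now $x$ is continuous in $\theta$, and $x\le\eta$ at $\theta=0$. Hence $\|u\|\le4N\eta$ at $\theta=1/32$, which gives (11).

We record one more consequence. By (A.7), each of the sequences $f=u$, $q(u)$, $r(\Delta u)$ has $\|f\|\le1$, so that

$$|\Delta^mf_s|\le m!\,(32/s)^m.\qquad■\tag{A.10}$$

*Proof of Lemma 5.* Measure time from $s$, so that the window is $[0,\tau]$. Write $\|\cdot\|_\infty$ for the supremum over this real interval, and put $\delta=2^{-p}$.

*Interpolation.* We use two classical facts about a polynomial $U$ of degree at most $p$ (Rivlin, 1974). Markov's inequality states that $\|U'\|_\infty\le2p^2\|U\|_\infty/\tau$. Also, $\|U\|_\infty$ is at most $1+\frac2\pi\log(p+1)\le p$ times the maximum of $|U|$ at the $p+1$ zeros of the Chebyshev polynomial of degree $p+1$ for the interval.

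Round these zeros down to integers, which we call *nodes*. They lie in $[0,\tau-1]$. Since $\tau\ge4p^3$, the two facts give

$$\|U\|_\infty\le2p\max_{\text{nodes}}|U|.$$

So the nodes are distinct, and the operator $\Pi$ of interpolation at the nodes has norm at most $2p$.

Let $f$ be $u$, $q(u)$ or $r(\Delta u)$. By (A.10), the remainder in Newton's forward difference formula of degree $p$ is at most

$$\binom\tau{p+1}(p+1)!\,(32/s)^{p+1}\le\delta.$$

Hence $|f-\Pi f|\le3p\delta$ at all integer points of the window where $f$ is defined.

*The iteration.* Given a vector polynomial $U$ of degree at most $p$, let $z$ solve the linear recursion

$$\Delta z+Bz=\Pi\big(c+Bq(U)+r(\Delta U)\big),\tag{A.11}$$

starting from the given approximation to $u_s$. Put $\Gamma(U)=\Pi z$. We apply $\Gamma$ a total of $p$ times, starting from $U=0$, and return $U(\tau)$.

Let $U^*=\Pi u$, so that $\|U^*\|_\infty\le2p\eta$. Suppose that $E=\|U-U^*\|_\infty\le2p\eta$. Then $U$ and $U^*$ are bounded by $\rho=4p\eta$. By (b), at integer points,

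$$|\Pi q(U)-q(u)|\le8pN^2\rho E+3p\delta.$$

At the nodes, Markov's inequality gives $|\Delta U|,|\Delta U^*|\le2p^2\rho/\tau$ and $|\Delta U-\Delta U^*|\le2p^2E/\tau$. There we also have $|\Delta U^*-\Delta u|\le3p\delta$. Since $|r'(x)|\le2|x|$ for $|x|\le1$,

$$|\Pi r(\Delta U)-r(\Delta u)|\le16p^5\rho E/\tau^2+9p^2\delta.$$

Diagonalizing $B$ shows that any solution of $\Delta\zeta+B\zeta=Bf+g$ on the window satisfies

$$|\zeta|\le N\big(|\zeta_0|+3\max|f|+\tau\max|g|\big).$$

Apply this to $\zeta=z-u$, using (A.6), $N\le p$ and $\tau\ge4p^3$. We obtain

$$\|\Gamma(U)-U^*\|_\infty\le2p^2e_0+56p^5\rho E+36p^4\tau\delta.$$

Here $56p^5\rho=224/p\le1/2$. Allowing a rounding error $\delta$ in each application of $\Gamma$, the new error is at most

$$E/2+2p^2e_0+37p^4\tau\delta.$$

Because $e_1\le\eta$, the condition $E\le2p\eta$ is preserved. After $p$ applications, $E\le4p^2e_0+75p^4\tau\delta$. Since $|U^*(\tau)-u_{s+\tau}|\le3p\delta$, the output has error at most $e_1$.

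*The cost.* We have

$$c+Bq(U)=\operatorname{diag}(\varphi'(\bar d))\,(\hat d(P+U)-\bar d)+BU.$$

So the right side $f$ of (A.11) is obtained from $p+1$ evaluations of the demand, and $q$ is never computed. These evaluations, and $B$, can be found to any polynomial number of bits in polynomial time, after subtracting the largest exponent in each row of (1).

As $f$ is a polynomial, the vector $(z,f,\Delta f,\dots,\Delta^pf)$ obeys a linear recursion with a constant matrix of order $(p+2)N$. Since $I-B$ has spectral norm at most one, the first $\tau$ powers of this matrix have entries of size $2^{O(p\log\tau)}$. Repeated squaring evaluates $z$ at a node with $O(\log\tau)$ matrix products, each of which loses $O(p\log\tau)$ bits. Polynomial working precision therefore suffices. ■

*Proof of Theorem 6.* We rescale to $T=1$, replacing $\varepsilon$ by $\min(\varepsilon/T,1/2)$.

*Reduction to iterations.* A solution of (2) satisfies $|\ddot P|=|H(d-\mathbf 1)|\le2N^2$. By Lemma 1, $k$ steps of Euler's rule with $h=t/k\le1/(2N)$ end within $kh^2N^2=t^2N^2/k$ of $P(t)$. An integer $k$ of polynomial length makes this less than $\varepsilon/2$. It thus suffices to analyze the algorithm of Section 2.4. Note that $N\le\Lambda$ and $k\le2^\Lambda$.

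We show by induction that each stage adds at most $2^{-3\Lambda}$ to the error. The total error then never exceeds $2^{-2\Lambda}\le\varepsilon$. In particular, under Sinkhorn's rule every stage starts with all demands at least $1/(2N)$, so every object keeps a pair. Every person keeps a pair under either rule.

*The inner loop.* Suppose that the loop continues from some $s\ge1$. Assume inductively that $|u_j|\le\eta$ for all $j\le s$, and that $u_s$ is known to within $2^{-4\Lambda}\le\eta/20$. The stopping test gives $|u_s|\le\eta/3$ and $|u_1|\le\eta/3$; this also starts the induction at $s=1$.

By Lemma 1, $|\Delta u_j|$ is nonincreasing in $j$. A single step therefore gives $|u_{s+1}|\le2\eta/3$. During a jump, Lemma 4 bounds every increment by $|\Delta u_{s-1}|\le128N\eta/(s-1)$, so $u$ moves by at most $\eta/2$. In both cases the bound $|u_j|\le\eta$ persists, and Lemma 5 applies to each jump. Thus a stage can leave the cube $|u|\le\eta$ only at $s=1$, and then it stops at once.

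There are $O(Np^3)$ single steps. Every jump except possibly the last multiplies $s$ by at least $1+1/(1024N)$, so there are $O(\Lambda^2)$ jumps. By Lemmas 1 and 5, the error in $u_s$ is always at most

$$2^{O(\Lambda^2\log\Lambda)}\,2^{-p}\le2^{-4\Lambda},$$

as assumed. Each stage takes polynomial time, and all prices have polynomial length.

*The error from pruning.* Let $\hat P_s=P+sv+u_s$. In the full market, the shares $S_{ia}(\hat P_s)$ of person $i$ are proportional to

$$\omega_{ia}=S_{ia}(P)\,e^{s(v_i-v_a)-u_{s,a}}.$$

Suppose that $s\le s_{\max}$ and $|u_s|\le\eta$. We have $|v_i-v_a|\le2\log N$, so the choice of $J$ gives $\omega_{ia}\le N^2e^{3-L}$ for discarded pairs. For kept pairs, $v_i=v_a$. It follows that

$$\Big|\log\sum_a\omega_{ia}\Big|\le0.1,\qquad|d(\hat P_s)-\hat d(\hat P_s)|=O(N^4e^{-L}).\tag{A.12}$$

For Sinkhorn's rule we also have $\hat d_a(\hat P_s)\ge e^{-2\eta}\hat d_a(P)\ge1/(4N)$. Hence, for both rules, $|F(\hat P_s)-\hat F(\hat P_s)|=O(N^5e^{-L})$.

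This holds at every index before the end of the stage. At its end, Lemma 1 gives

$$|F^s(P)-\hat P_s|=O(kN^5e^{-L})\le2^{-4\Lambda}.$$

The stage therefore adds at most $3\cdot2^{-4\Lambda}\le2^{-3\Lambda}$ to the error. This proves correctness.

*The number of stages.* Consider any stage other than the last. We claim that, for some pair, $\max\{\log S_{ia},-L-1\}$ differs by at least $\eta/(20N)$ between $P$ and the final $\hat P_s$.

Suppose first that the computed $|u_s|$ exceeds $\eta/4$. Then $|u_{s,a}|\ge\eta/5$ for some object $a$. If $s=1$, then $u_1=\varphi(\hat d(P))-\varphi(\bar d)$ has both a nonnegative and a nonpositive entry on the component of $a$. If $s>1$, average (A.6) over that component. All terms but $\Delta u$ and $r(\Delta u)$ vanish, so by Lemma 4 the mean of $u_s$ there has absolute value at most

$$\sum_{j<s}|\Delta u_j|^2\le\eta^2+\sum_{j\ge1}(128N\eta/j)^2\le\eta/10.$$

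In either case, two entries of $u_s$ on this component differ by at least $\eta/10$. Following a path between them, we find kept pairs $(i,b)$ and $(i,b')$ with $|u_{s,b}-u_{s,b'}|\ge\eta/(10N)$. The quantity $\log(S_{ib}/S_{ib'})$ changes by exactly $u_{s,b'}-u_{s,b}$. Both logarithms start at $-L-0.1$ or above, so the claim follows.

Otherwise $s=J$ and $|u_s|\le\eta$. The pair that defines $J$ starts with $\log S_{ia}\le0.1-L$. By (A.12), it ends with $\log S_{ia}\ge1.5-L$. The claim follows again.

Both $P$ and $\hat P_s$ are within $2^{-2\Lambda}$ of the corresponding true iterates. By Lemma 1, the same truncated logarithm changes by at least $\eta/(40N)$ along the corresponding part of the true orbit. Summing Theorem 3 over all pairs, we find that the number of stages is at most

$$1+\frac{40N}{\eta}\cdot14N^4(L+1)(L+1+N^7).$$

This is polynomial in $\Lambda$. ■

## APPENDIX 3

*Proof of Theorem 7.* Take $\varphi(d)=d-1$ in part 1 and $\varphi(d)=\log d$ in part 2.

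*The path.* Let $\mathcal D(P)$ be the polytope of column sums of row stochastic matrices supported on favorite pairs, and let $d^*(P)$ be its point of least Euclidean norm. Call such a matrix $S$, with column sums $d$, *balanced* if each person uses only those of her favorites that have the least demand. By first order optimality, $d=d^*(P)$ exactly when $S$ is balanced.

Suppose that the Lorenz curve of $d^*$ has a corner at $n$, and let $U$ be the set of the $n$ most demanded objects. In a balanced matrix, a person uses $U$ only if all her favorites lie in $U$. So $y_n(d^*)$ is the number of such persons. It is an integer, and it is at most $y_n(d)$ for every $d\in\mathcal D(P)$. The curve of $d^*$ is linear between corners and that of $d$ is concave. Therefore

$$y_n(d^*)\le y_n(d)\quad\text{for all }n\text{ and all }d\in\mathcal D(P).\tag{A.13}$$

Move the prices with velocity $\varphi(d^*)$. Each person retains exactly her favorites of least demand, so a balanced matrix stays balanced until somebody acquires a new favorite. Unless $d^*=\mathbf 1$, this happens after a finite time. Indeed, the function $\sum_i\max_a(A_{ia}-P_a)+\sum_aP_a$ is bounded below by $\sum_iA_{ii}$, and it decreases at the constant positive rate $\sum_a(d^*_a-1)\varphi(d^*_a)$.

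The new favorite has smaller velocity, and hence smaller demand, than the person's current ones. So the old demand still lies in $\mathcal D(P)$ but is no longer its point of least norm. By (A.13), the new Lorenz curve lies weakly below the old one. The curves differ because the norms differ. By concavity, some corner of the old curve lies strictly above the new curve, and so above all later ones.

This corner is a lattice point $(n,y)$ with $1\le n<y\le N$. There are $N(N-1)/2$ such points, and each segment uses up at least one. The path stops when $d^*=\mathbf 1$. A doubly stochastic matrix is then supported on favorite pairs, and its support contains a permutation, so the prices are in equilibrium.

In part 2, the initial polytope contains a positive vector. By (A.13), $y_{N-1}<N$ along the whole path. Thus $\log d^*$ is always defined, and only the $(N-1)(N-2)/2$ points with $y\le N-1$ can occur.

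*Convergence.* In the interior of a segment, including the final resting one, the favorites and $d^*$ are constant. The smooth convex function

$$\xi\mapsto\sum_i\log\sum_{a\text{ favorite of }i}e^{-\xi_a}+d^*\cdot\xi$$

is nonnegative because $d^*\in\mathcal D(P)$. So for any $\delta>0$, its gradient has norm less than $\delta$ at some $\xi$.

Fix a bounded time interval, and trim time $\delta$ from both ends of each segment. On what remains, the favorites lead by a positive margin. For small $T$, the demand (1) at $P(t)+T\xi$ is therefore within $2\delta$ of $d^*$. So this curve obeys (2), or (3) sampled at multiples of $T$, with error $O(\delta)$ per unit time.

These errors at worst add up, by Lemma 1 and its limit as $h\to0$. On the trimmed intervals all speeds are bounded independently of $T$; in part 2 this holds because all demands are at least $1/N$ from the start. The total error is $O(\delta)+o(1)$ as $T\to0$, and $\delta$ is arbitrary.

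*Sharpness.* Start with the set $X=\{(a,i):1\le a<i\le N\}$ and with $P=0$. For part 2, delete the points $(a,N)$ at time zero. Let $y$ be the upper concave hull of $X$ and the points $(a,a)$, $0\le a\le N$, and put $d_a=y_a-y_{a-1}$. These numbers are nonnegative, and they are positive in part 2.

Move the prices for unit time with velocity $\varphi(d)$. Then delete from $X$ a corner of the hull, and repeat until $X$ is empty. Each deletion changes $d$, so this path has the required number of segments. We now choose benefits that produce it.

The difference $\pi_a=P_a-P_{a+1}$ is nondecreasing, and it is constant while $a$ is not a corner. For $a<i$, let $c_{ia}$ be the value of $\pi_a$ when $(a,i)$ is deleted. For $i\le a<N$, let $c_{ia}$ exceed the final value of $\pi_a$. Set

$$A_{i1}=0,\qquad A_{i,a+1}=A_{ia}-c_{ia}.$$

Person $i$ then gains $\pi_b-c_{ib}$ by passing from object $b$ to object $b+1$.

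During a segment, let $S_{ia}$ be the length of $[i-1,i]\cap[y_{a-1},y_a]$. This matrix is row stochastic with column sums $d$. Suppose that $S_{ia}>0$.

- For $b<a$ we have $b\le y_b<i$. So $(b,i)$ has been deleted, and $\pi_b\ge c_{ib}$.
- For $a\le b<N$ we have $y_b>i-1$. If $(b,i)$ has not been deleted, then $\pi_b\le c_{ib}$. If it has, then $y_b$ has been strictly between $i-1$ and $i$ ever since. So $b$ has not been a corner, and $\pi_b=c_{ib}$.

Thus $a$ is a favorite of $i$ throughout the segment. Before the segment ends, it must therefore have the least velocity among her favorites. So $S$ is balanced and $d=d^*(P)$. In part 2, the positivity of $d$ shows that every object is initially somebody's favorite. ■

## APPENDIX 4

*Proof of Theorem 8.* We reduce from counting the satisfying assignments of a nonempty formula in conjunctive normal form with $n\ge1$ variables. This problem is #P-complete (Valiant, 1979).

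*A circuit.* For $0\le t\le2^{n+1}$, define

$$Y_n=t-2^n,\qquad Y_{j-1}=|Y_j|-2^{j-1}\quad(1\le j\le n).$$

Let $D(t)$ be the distance from $t$ to the nearest even integer. For $j\ge1$, $Y_j\equiv\pm t\pmod 2$, so $|Y_j|\ge D(t)$. Since $|Y_1|\le2$, we also have $1-|Y_0|=D(t)$.

The signs of $Y_1,\dots,Y_n$ are constant on each of the $2^n$ open *cells* between consecutive even integers. Solving the recursion backward shows that every sign pattern occurs. The cells thus correspond one-to-one to the truth assignments.

Give each literal the value $Y_j$ or $-Y_j$, according to its sign, and give each clause the maximum value of its literals. Let $f(t)$ be the minimum of $1-|Y_0|$ and all the clause values. Then $f=D$ on satisfying cells, and $f\le0$ on the others.

By computing each $Y_j$ together with $-Y_j$, we obtain $f$ from the two inputs $t$ and $-t$ by gates numbered $1,\dots,m$. Each gate has the form

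$$\max(x_a+c,\ x_b+c')\quad\text{or}\quad\min(x_a+c,\ x_b+c'),$$

where $x_a,x_b$ are inputs or earlier gates and $c,c'$ are integers of absolute value at most $2^n$. One gate computes $D$, gate $m$ computes $f$, and $m$ is linear in $n$ plus the length of the formula.

*The market.* Let $K=2^{2n+12}$ and $w_g=K^{m+1-g}$ for $0\le g\le m$. For now, all unspecified benefits are $-\infty$. A *captive* person has benefit $0$ for a single object. We create the following.

- Two *clocks*, representing $t$ and $-t$. They have supply $w_0^2$, and captives of mass $w_0^2+w_0$ and $w_0^2-w_0$, respectively.
- An object for each gate $g$, with supply $w_g^2$. Its captive has mass $w_g^2-w_g$ for a maximum and $w_g^2-3w_g$ for a minimum. For each argument $x_a+c$ of the gate, there is a person of mass $2w_g$ with benefit $0$ for $g$ and $-c$ for $a$.
- A *counter*, whose supply and captive mass both equal $Kw_0$. A further person of mass $1$ has benefit $0$ for the counter and $1/2$ for gate $m$.
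- An isolated object with a captive, chosen to make total mass equal total supply.

The common total $M$ has polynomial length. Let $1/T$ be any even integer at least $M^2$. The clocks and gates start at their values at $t=0$, and the other prices start at zero. Put $t_j=jT/w_0$, and run (12) for $k=2^{n+1}w_0/T$ steps.

*The clocks.* The persons belonging to later gates and to the counter add at most $5w_g/K$ to the demand for gate $g$, and at most $5w_0/K$ to the demand for a clock. Using $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, we see that each step moves a clock by $\pm T/w_0$ with relative error at most $6/K$. So the clocks stay within $6\cdot2^{n+1}/K$ of $\pm t_j$.

*The gates.* The excess demand for gate $g$ has absolute value at most $4w_g$, so its price moves by at most $5T/w_g$ per step. Let its *target* be the maximum or minimum of $P_a+c$ and $P_b+c'$. The target moves by at most $5T/(Kw_g)$ per step.

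The person for the argument $x_a+c$ has share $1/(1+e^{(P_g-P_a-c)/T})$ in $g$. This is below $0.05$ if $P_g\ge P_a+c+3T$, and above $0.95$ if $P_g\le P_a+c-3T$. For both kinds of gate, it follows that the excess demand is at most $-0.7w_g$ when $P_g$ is at least $3T$ above its target. Likewise it is at least $0.7w_g$ when $P_g$ is at least $3T$ below.

In these cases $P_g$ moves toward the target by at least $T/(2w_g)$, which exceeds the movement of the target. The gap between them always changes by less than $T$ in a step. By induction, every gate stays within $4T$ of its target. It therefore stays within

$$4mT+6\cdot2^{n+1}/K\le7\cdot2^{n+1}/K\tag{A.14}$$

of its ideal value at $t_j$.

*The counter.* Let $P_*$ be its price. In step $j$, this price rises by $T\log(1+\sigma_j/(Kw_0))$, where

$$\sigma_j=\frac1{1+e^{(1/2-P_m+P_*)/T}}.$$

Hence $0\le P_*\le2^{n+1}/K$. With $\rho=2^{-n-6}$, (A.14) gives $|P_m-P_*-f(t_j)|\le\rho/2$. Since $e^{-\rho/(2T)}\le\rho$, we have $\sigma_j\ge1-\rho$ where $f(t_j)\ge1/2+\rho$, and $\sigma_j\le\rho$ where $f(t_j)\le1/2-\rho$.

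On a satisfying cell, the sets where $f\ge1/2\pm\rho$ are intervals of length $1\mp2\rho$. The mesh $T/w_0$ is at most $\rho$. So each cell contributes to $(T/w_0)\sum_j\sigma_j$ an amount within $5\rho$ of $1$ if it is satisfying, and within $5\rho$ of $0$ otherwise. If $Z$ is the number of satisfying assignments, then

$$|KP_*^k-Z|\le5\rho\,2^n+\frac{2^{n+1}}{Kw_0}<0.1,\tag{A.15}$$

where the second term accounts for the logarithm.

*Finite benefits.* All demands and supplies lie in $[1,M]$, and $kT=2^{n+1}w_0\le M$. So all prices along this orbit have absolute value at most $2^n+M\log M\le M^2$. Replace each benefit $-\infty$ by $-3M^2$. At every point of the orbit, this changes each demand by at most $M^2e^{-1/T}$.

The map (12) is nonexpansive, by the proof of Lemma 1. The new orbit therefore stays within $2M^3e^{-1/T}\le T$ of the old one for all $k$ steps.

Take $T=1/(2M^2)$. By (A.15), an approximation to the new $P_*^k$ within $T$ determines $Z$. Subtract the initial prices from the benefits and divide by $T$. This gives integer benefits, temperature $1$ and initial prices $0$, with a permitted error of $1$. All numbers have polynomial length, so the problem is #P-hard.

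Finally, take a formula with one literal, so that the market has $O(n)$ persons and objects. Before the last rescaling, the market does not depend on $T$. By (A.14), as $T\to0$ through the allowed values, one price stays within $1/8$ of $D(t_j)$. It rises and falls $2^n$ times, so the limiting polygonal path has at least $2^n$ segments. ■
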